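\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\hmu}{\widehat{\mu}_n}
\newcommand{\hla}{\widehat{\lambda}_n}
\newcommand{\hph}{\widehat{\varphi}_n}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\longrightarrow}}

\title{A short derivation of the limit null distribution of weighted $L^2$-type tests for the inverse Gaussian distribution}
\author{Claude}
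\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allison, Betsch, Ebner and Visagie introduced weighted $L^2$-type tests of fit for the inverse Gaussian distribution and determined their limit null distribution along the triangular arrays that arise in the parametric bootstrap. We give a short, self-contained proof of this theorem. The supremum of the process under the integral is bounded in probability, so the process may be truncated. After truncation, the central limit theorem for random vectors suffices. No limit theorem in Hilbert space is used, and the conditions on the weight function reduce to integrability. The same argument gives the limits under contiguous and fixed alternatives.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The inverse Gaussian law $\IG(\mu,\lambda)$, $\mu,\lambda>0$, describes the time at which a Brownian motion with positive drift first reaches a given positive level, see \citet{S93} for its history and basic properties. Its density is
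\begin{equation}\label{density}
 f(x;\mu,\lambda)=\sqrt{\frac{\lambda}{2\pi x^3}}\,\exp\left(-\frac{\lambda(x-\mu)^2}{2\mu^2x}\right),\quad x>0.
\end{equation}
Let $X_1,\dots,X_n$ be positive, independent and identically distributed (iid.) observations. Tests of the hypothesis that their law is inverse Gaussian have been built on the empirical Laplace transform by \citet{HK02}, and on an independence property by \citet{BG15}. \citet{ABEV19}, who review further procedures, start from a fixed point characterization due to \citet{BE21} and arrive at the scale invariant statistic
\begin{equation*}
 T_n=n\int_0^\infty\left|\frac1{2n}\sum_{j=1}^n\left(\hph+\frac3{Y_{n,j}}-\frac{\hph}{Y_{n,j}^2}\right)\min\{Y_{n,j},t\}-\frac1n\sum_{j=1}^n\one\{Y_{n,j}\le t\}\right|^2w(t)\dd t.
\end{equation*}
Here $\hmu,\hla$ are the maximum likelihood (ML) or the moment (MO) estimators, $\hph=\hla/\hmu$, and $Y_{n,j}=X_j/\hmu$. Their main result, Theorem 3.4 of the cited preprint, says that under a triangular array of null distributions, $T_n$ converges in distribution to the squared norm of a Gaussian element of a weighted $L^2$-space. The weight is assumed to be positive and continuous, with
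\begin{equation}\label{oldweight}
 \int_0^\infty(t^2+1)\,w(t)\dd t<\infty\quad\text{and}\quad n\int_0^\infty\big|w(s/\hmu)-w(s)\big|^3\,w(s)^{-2}\dd s\toP0.
\end{equation}
(The second condition is printed there with $\hla$ in place of the scale estimator $\hmu$. We need neither version.)

Their proof removes the random scale from the weight by means of (\ref{oldweight}), approximates the integrand twice in $L^2$, and then verifies the hypotheses of the central limit theorem of \citet{CW98} for arrays in Hilbert spaces. For the removal of the scale and for the first approximation it refers to the work of \citet{BE19} on the Gamma distribution. Hilbert space methods are also used for later tests of this kind, see \citet{DE23}, who keep both conditions in (\ref{oldweight}), and \citet{EH25}. A different route, through degenerate $V$-statistics, is taken by \citet{WR87} and \citet{CMO20}. It concerns a fixed underlying distribution and requires bounds on the local oscillation of the kernel in the parameter.

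We prove the theorem of \citet{ABEV19} assuming of the weight only that
\begin{equation}\label{weight}
 w\ge0\quad\text{and}\quad\int_0^\infty w(t)\dd t<\infty.
\end{equation}
The proof rests on one observation: the supremum of the integrand is bounded in probability, so the integrand may be cut off at a constant level. For a bounded integrand the random scale is harmless, because dilations act continuously on $L^1$. Moreover, the moments of the integral are then integrals of bounded functions of finitely many values of the process. Hence all approximations can be made at a fixed point $t$, where they are instances of Slutsky's lemma.

The process $V_n$ below and its linearization in the estimators are taken from \citet{ABEV19}. Passing from finite-dimensional distributions to integral functionals is an old idea, see \citet{G76}, \citet{CK86} and \citet{BM16}, and the moment argument in Lemma \ref{lem:trunc} belongs to that tradition. What we add is the supremum bound for $V_n$ and its use to handle the random scale and the passage to the integral at the same time. No result of these papers is assumed.

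Section \ref{sec:est} collects the finite-dimensional facts and the expansions of the estimators. The theorem is proved in Section \ref{sec:null}. Section \ref{sec:alt} applies the argument to alternatives, and Section \ref{sec:concl} concludes.

\section{The estimators and their asymptotic representations}
\label{sec:est}

For $n\ge2$, let the sample $X_{n,1},\dots,X_{n,n}$ be iid.\ with law $\IG(1,\varphi_n)$, density $f_n$ and distribution function $F_n$, where $\varphi_n\to\varphi\in(0,\infty)$. Let $X\sim\IG(1,\varphi)$ have density $f_0$. For a function $u$ on $(0,\infty)$ we put
\begin{equation*}
 P_nu=\frac1n\sum_{j=1}^nu(X_{n,j})\quad\text{and}\quad G_nu=\sqrt n\,\big(P_nu-\E\,u(X_{n,1})\big).
\end{equation*}
The letter $C$ stands for constants that do not depend on $n$, $t$ or $x$. By (\ref{density}),
\begin{equation}\label{dom}
 f_n(x)\to f_0(x)\quad\text{and}\quad f_n(x)\le C\,f\big(x;1,\inf\nolimits_k\varphi_k\big),\quad x>0,
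\end{equation}
and the majorant has finite moments of all positive and negative orders.

\begin{lemma}\label{lem:clt}
Let the measurable functions $u_n:(0,\infty)\to\R^d$ converge pointwise to $u$, with $|u_n(x)|\le C(x+x^{-1})^2$. Then $G_nu_n\toD\mathcal N\big(0,\operatorname{Cov}u(X)\big)$ and $P_nu_n\toP\E\,u(X)$.
\end{lemma}

\begin{proof}
By (\ref{dom}) and dominated convergence, all moments of $u_n(X_{n,1})$ converge to those of $u(X)$. Lyapunov's theorem and the Cram\'er-Wold device give the first claim, and the second follows from it.
\end{proof}

Both estimation methods use the sample mean $\hmu=\overline X_n$ and an estimator $\hla=\ell(\overline X_n,P_nq)$, where
\begin{equation*}
 \text{ML:}\quad q(x)=\frac1x,\quad\ell(y,z)=\frac1{z-1/y};\qquad\quad
 \text{MO:}\quad q(x)=x^2,\quad\ell(y,z)=\frac{y^3}{z-y^2}.
\end{equation*}
(If all observations coincide, set $\hla=1$.) In either case the vector $(\overline X_n,P_nq)$ has mean $\theta_n=(1,1+1/\varphi_n)$, from which it differs by $O_\PP(n^{-1/2})$ according to Lemma \ref{lem:clt}. The function $\ell$ is smooth near the limit of $\theta_n$, and $\ell(\theta_n)=\varphi_n$. Its gradient at $\theta_n$ is $(-\varphi_n^2,-\varphi_n^2)$ for ML and $(3\varphi_n+2\varphi_n^2,-\varphi_n^2)$ for MO. Taylor's formula therefore gives
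\begin{equation}\label{expansion}
 \sqrt n\,(\hmu-1)=G_n\Psi_1,\qquad\sqrt n\,(\hla-\varphi_n)=G_n\Psi_2(\cdot,\varphi_n)+o_\PP(1),
\end{equation}
with the functions found by \citet{ABEV19},
\begin{equation*}
 \Psi_1(x)=x-1,\qquad
 \Psi_2(x,\varphi)=\begin{cases}\varphi-\varphi^2(x-1)^2/x&\text{for ML},\\ \varphi(3x-2)-\varphi^2(x-1)^2&\text{for MO}.\end{cases}
\end{equation*}
Both expressions in (\ref{expansion}) are $O_\PP(1)$. In particular, $\hmu\toP1$ and $\hla\toP\varphi$.

\section{The limit null distribution}
\label{sec:null}

Let $w$ satisfy (\ref{weight}), and let $L^2$ be the space of real functions on $(0,\infty)$ that are square integrable with respect to $w(t)\dd t$, with norm $\|\cdot\|_{L^2}$. Inserting $Y_{n,j}=X_{n,j}/\hmu$ into the definition of $T_n$ gives
\begin{equation}\label{TV}
 T_n=\int_0^\infty V_n(\hmu t)^2\,w(t)\dd t,
\end{equation}
where
\begin{equation*}
 V_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\left[\frac12\left(\frac{\hla}{\hmu^2}+\frac3{X_{n,j}}-\frac{\hla}{X_{n,j}^2}\right)\min\{X_{n,j},t\}-\one\{X_{n,j}\le t\}\right].
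\end{equation*}
The first lemma says what has to be known about $V_n$.

\begin{lemma}\label{lem:trunc}
Let $Z_n$ be processes on $(0,\infty)$ with right-continuous paths and $\sup_{t>0}|Z_n(t)|=O_\PP(1)$. Suppose that their finite-dimensional distributions converge to those of a jointly measurable process $Z$ with $\|Z\|_{L^2}<\infty$ almost surely. Then, for any positive random variables $\sigma_n\toP1$,
\begin{equation*}
 J_n:=\int_0^\infty Z_n(\sigma_nt)^2\,w(t)\dd t\toD\|Z\|_{L^2}^2.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $M>0$ and put $I_M(z)=\int_0^\infty\min\{z(t)^2,M\}\,w(t)\dd t$. For each $k\in\N$, Fubini's theorem and dominated convergence yield
\begin{equation*}
 \E\big[I_M(Z_n)^k\big]=\int_{(0,\infty)^k}\E\left[\prod_{i=1}^k\min\{Z_n(t_i)^2,M\}\right]\prod_{i=1}^kw(t_i)\dd t_i\longrightarrow\E\big[I_M(Z)^k\big].
\end{equation*}
Since $I_M$ is bounded, it follows that $I_M(Z_n)\toD I_M(Z)$. The substitution $s=\sigma_nt$ shows that
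\begin{equation*}
 \big|I_M\big(Z_n(\sigma_n\,\cdot)\big)-I_M(Z_n)\big|\le M\delta(\sigma_n),\quad\text{where}\quad\delta(\sigma)=\int_0^\infty\big|\sigma^{-1}w(s/\sigma)-w(s)\big|\dd s.
\end{equation*}
We have $\delta(\sigma)\to0$ as $\sigma\to1$. This is clear for continuous $w$ with compact support, and it extends to integrable $w$ because $w\mapsto\sigma^{-1}w(\cdot/\sigma)$ is an isometry of $L^1(0,\infty)$. Hence $I_M\big(Z_n(\sigma_n\,\cdot)\big)\toD I_M(Z)$. The left-hand side equals $J_n$ unless $\sup_tZ_n(t)^2>M$. Thus, for continuous $\psi:\R\to[0,1]$,
\begin{equation*}
 \limsup_{n\to\infty}\big|\E\,\psi(J_n)-\E\,\psi\big(I_M(Z)\big)\big|\le\limsup_{n\to\infty}\PP\Big(\sup_{t>0}Z_n(t)^2>M\Big).
\end{equation*}
As $M\to\infty$, the right-hand side tends to $0$ and $I_M(Z)$ increases to $\|Z\|_{L^2}^2$.
\end{proof}

To separate the estimators from the rest of $V_n$, put
\begin{equation*}
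 \rho_n(x)=-\frac{f_n'(x)}{f_n(x)}=\frac12\left(\varphi_n+\frac3x-\frac{\varphi_n}{x^2}\right),\qquad m_t(x)=\min\{x,t\}=\int_0^t\one\{x>s\}\dd s,
\end{equation*}
as well as $r_t(x)=(1-x^{-2})\,m_t(x)$ and $h_{n,t}=\rho_nm_t-\one_{(0,t]}$. Since $m_t(x)\le x$, we have
\begin{equation}\label{envelope}
 |h_{n,t}(x)|+|m_t(x)|+|r_t(x)|\le C(x+x^{-1}).
\end{equation}
By Fubini's theorem, $\E\,(\rho_nm_t)(X_{n,1})=-\int_0^t\int_s^\infty f_n'(x)\dd x\dd s=F_n(t)$, so $h_{n,t}(X_{n,1})$ is centered. [This is the easy half of the characterization of \citet{BE21}.] We obtain the exact identity
\begin{equation}\label{decomp}
 V_n(t)=G_nh_{n,t}+a_n\,P_nm_t+b_n\,P_nr_t,
\end{equation}
where, by (\ref{expansion}),
\begin{equation}\label{ab}
 \begin{aligned}
 a_n&:=\tfrac12\sqrt n\,\hla\big(\hmu^{-2}-1\big)=-\varphi\,G_n\Psi_1+o_\PP(1),\\
 b_n&:=\tfrac12\sqrt n\,\big(\hla-\varphi_n\big)=\tfrac12\,G_n\Psi_2(\cdot,\varphi_n)+o_\PP(1).
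 \end{aligned}
\end{equation}

\begin{lemma}\label{lem:sup}
We have $\sup_{t>0}|V_n(t)|=O_\PP(1)$.
\end{lemma}

\begin{proof}
By (\ref{envelope}), (\ref{ab}) and Lemma \ref{lem:clt}, the last two terms in (\ref{decomp}) have suprema of order $O_\PP(1)$. For the first term, the integral form of $m_t$ gives
\begin{equation}\label{split}
 \sup_{t>0}|G_nh_{n,t}|\le\int_0^\infty\big|G_n\big(\rho_n\one_{(s,\infty)}\big)\big|\dd s+\sup_{t>0}\big|G_n\one_{(0,t]}\big|.
\end{equation}
Since $\E|G_nu|\le\big(\E\,u(X_{n,1})^2\big)^{1/2}$ and $\one\{x>s\}\le(1+x)^2/(1+s)^2$, the integral has expectation at most
\begin{equation*}
 \Big(\E\big[\rho_n(X_{n,1})^2(1+X_{n,1})^4\big]\Big)^{1/2}\int_0^\infty\frac{\mathrm{d}s}{(1+s)^2},
\end{equation*}
which is bounded in $n$ by (\ref{dom}).

The last term in (\ref{split}) is the Kolmogorov-Smirnov statistic, which is well known to be $O_\PP(1)$. We recall the classical argument. The term equals $\sup_{0\le v\le1}|\alpha_n(v)|$, where $\alpha_n(v)=n^{-1/2}\sum_j(\one\{U_j\le v\}-v)$ and the $U_j=F_n(X_{n,j})$ are uniform on $(0,1)$. The process $\alpha_n(v)/(1-v)$ is a centered martingale with variance $1$ at $v=1/2$. Doob's inequality gives $\PP\big(\sup_{v\le1/2}|\alpha_n(v)|>M\big)\le M^{-2}$, and replacing $U_j$ by $1-U_j$ gives the same bound for $v\ge1/2$.
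\end{proof}

We can now prove Theorem 3.4 of \citet{ABEV19}, with (\ref{weight}) in place of their conditions on the weight.

\begin{theorem}\label{thm:null}
Let $T_n$ be computed from the array of Section \ref{sec:est}, with ML or MO estimators and a weight satisfying (\ref{weight}). For $t,x>0$ put
\begin{align*}
 g_\varphi(t,x)&=\frac12\left(\varphi+\frac3x-\frac\varphi{x^2}\right)\min\{x,t\}-\one\{x\le t\}-\varphi\,\Psi_1(x)\,\E\big[\min\{X,t\}\big]\\
 &\quad+\frac12\,\Psi_2(x,\varphi)\,\E\big[\min\{X,t\}\big(1-X^{-2}\big)\big].
\end{align*}
Then $\mathcal K_\varphi(s,t)=\E\big[g_\varphi(s,X)\,g_\varphi(t,X)\big]$ is the covariance kernel of a centered Gaussian element $\mathcal W$ of $L^2$, and
\begin{equation*}
 T_n\toD\|\mathcal W\|_{L^2}^2,\quad\text{as }n\to\infty.
\end{equation*}
\end{theorem}

\begin{proof}
We first construct $\mathcal W$. We have $|g_\varphi(t,x)|\le C(x+x^{-1})^2$, and $g_\varphi(\cdot,x)$ is continuous except at $x$. By dominated convergence, the positive semidefinite kernel $\mathcal K_\varphi$ is bounded and continuous. A centered Gaussian process with this kernel is continuous in probability, and every such process has a jointly measurable version [\citet{D53}, Chapter II]. Call it $\mathcal W$. Then $\E\|\mathcal W\|_{L^2}^2=\int_0^\infty\mathcal K_\varphi(t,t)\,w(t)\dd t<\infty$. By Fubini's theorem, the inner product of $\mathcal W$ with a fixed element of $L^2$ lies in the mean square closure of the linear span of the variables $\mathcal W(t)$, so it is centered normal. Thus $\mathcal W$ is a centered Gaussian element of $L^2$ with kernel $\mathcal K_\varphi$.

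Now fix $t>0$. Lemma \ref{lem:clt} gives $P_nm_t\toP\E\,m_t(X)$ and $P_nr_t\toP\E\,r_t(X)$, so (\ref{decomp}) and (\ref{ab}) yield
\begin{equation*}
 V_n(t)=G_n\Big(h_{n,t}-\varphi\,\Psi_1\,\E\,m_t(X)+\tfrac12\,\Psi_2(\cdot,\varphi_n)\,\E\,r_t(X)\Big)+o_\PP(1).
\end{equation*}
The function in parentheses is bounded in modulus by $C(x+x^{-1})^2$ and converges pointwise to $g_\varphi(t,\cdot)$, and $\E\,g_\varphi(t,X)=0$. Lemma \ref{lem:clt}, applied to finitely many values of $t$ at once, shows that the finite-dimensional distributions of $V_n$ converge to those of $\mathcal W$. In view of (\ref{TV}) and Lemma \ref{lem:sup}, the claim follows from Lemma \ref{lem:trunc} with $Z_n=V_n$ and $\sigma_n=\hmu$.
\end{proof}

\begin{remark}
The proof extends to other positive estimators that satisfy (\ref{expansion}) with centered $\Psi_1,\Psi_2$. Suppose that $\Psi_2(\cdot,\varphi_n)\to\Psi_2(\cdot,\varphi)$ pointwise, and that the second moments of $\Psi_1(X_{n,1})$ and $\Psi_2(X_{n,1},\varphi_n)$ converge to the finite second moments of $\Psi_1(X)$ and $\Psi_2(X,\varphi)$. Only Lemma \ref{lem:clt} needs attention, since $u_n$ may now contain multiples of these two functions. Pointwise convergence together with convergence of the norms implies convergence in $L^2(\mathrm{d}x)$. Applying this to each summand gives $u_n\sqrt{f_n}\to u\sqrt{f_0}$ in $L^2(\mathrm{d}x)$. Hence means and covariances converge, and $\int|u_n|^2\,\one\{|u_n|>\varepsilon\sqrt n\}\,f_n\dd x\to0$ for each $\varepsilon>0$. Lindeberg's theorem then takes the place of Lyapunov's.
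\end{remark}

\section{Contiguous and fixed alternatives}
\label{sec:alt}

The other two limit theorems of \citet{ABEV19}, their Theorems 4.1 and 5.1, follow from the same lemma. We again use ML or MO estimators and assume (\ref{weight}).

\begin{theorem}\label{thm:contiguous}
Let $X\sim\IG(1,\varphi)$, and let $c$ be bounded and measurable with $\E\,c(X)=0$. If, for large $n$, the variables $X_{n,1},\dots,X_{n,n}$ are iid.\ with density $(1+c/\sqrt n)f_0$, then $T_n\toD\|\mathcal W+\zeta\|_{L^2}^2$, where $\zeta(t)=\E\big[g_\varphi(t,X)\,c(X)\big]$.
\end{theorem}

\begin{proof}
Set $\varphi_n=\varphi$. The new densities satisfy (\ref{dom}), so Lemma \ref{lem:clt} and the bounds for (\ref{split}) remain valid. Formulae (\ref{expansion}), (\ref{decomp}) and (\ref{ab}) hold once each $G_nu$ is replaced by
\begin{equation*}
 \sqrt n\,\big(P_nu-\E\,u(X)\big)=G_nu+\E\big[u(X)\,c(X)\big].
\end{equation*}
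By (\ref{envelope}), the added constants are bounded in $t$. Therefore $\sup_t|V_n(t)|=O_\PP(1)$ as before, and $V_n(t)=G_ng_\varphi(t,\cdot)+\zeta(t)+o_\PP(1)$ for each $t$, with $\zeta$ bounded. Lemma \ref{lem:trunc} applies with $Z=\mathcal W+\zeta$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $X,X_1,X_2,\dots$ be iid., positive and non-degenerate, with $\E X=1$ and $\E X^{-1}<\infty$, and with $\E X^2<\infty$ in the MO case. Put $\varphi=(\E\,q(X)-1)^{-1}$. Then $T_n/n\toP\|z\|_{L^2}^2$, where
\begin{equation*}
 z(t)=\E\left[\frac12\left(\varphi+\frac3X-\frac\varphi{X^2}\right)\min\{X,t\}\right]-\PP(X\le t).
\end{equation*}
\end{theorem}

\begin{proof}
By the strong law of large numbers, $\hmu\to1$, $\hla\to\varphi$ and $V_n(t)/\sqrt n\to z(t)$ almost surely, for each $t$. Moreover,
\begin{equation*}
 \sup_{t>0}\frac{|V_n(t)|}{\sqrt n}\le1+\frac12\left(\frac{\hla}{\hmu}+3+\frac{\hla}{n}\sum_{j=1}^n\frac1{X_j}\right)=O_\PP(1).
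\end{equation*}
Apply Lemma \ref{lem:trunc} with $Z_n=V_n/\sqrt n$ and the bounded, non-random limit $Z=z$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The limit null distribution of $T_n$ follows from the central limit theorem for random vectors and one bound on the supremum of $V_n$. This bound replaces the lemma on the rescaled weight, the approximations in $L^2$ and the central limit theorem in Hilbert space. It also shows that the conditions (\ref{oldweight}), as well as continuity and strict positivity of the weight, can be dropped from all three limit theorems. For instance, $w(t)=(1+t)^{-2}$ and $w=\one_{(0,1)}$ are covered. Positivity still plays its part in the consistency of the test, where one has to conclude $z=0$ from $\|z\|_{L^2}=0$.

Lemma \ref{lem:trunc} does not involve the inverse Gaussian law, and the bound for (\ref{split}) uses only a moment of $\rho_n=-f_n'/f_n$. It would be interesting to know how far the analogues of (\ref{oldweight}) can be relaxed when this moment is infinite, as happens for Gamma distributions with a small shape parameter.

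\end{document}
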